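# Gradual Adversarial Self-Training Accumulates Sampling Error Cubically in the Worst Case, Even without Domain Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual adversarial self-training (AST) adapts a model along $T$ domains by adversarially training it on $n$ fresh pseudo-labeled points from each. The error bound of Shi and Liu has a sampling term of order $T/\sqrt n$, together with training losses that are left unevaluated. We show that these losses can dominate. Let all domains be identical, let the source model have adversarial loss at most $\alpha$, and let each round minimize the empirical loss exactly. For halfspaces in $\mathbb R^d$, we prove that the worst-case error is of order $\min\{1,T\alpha+T^3d/n\}$, up to one logarithmic factor, when $Cd/n\le\alpha\le1/C$ and $C\le T\le n$ for a universal constant $C$. The lower bound concerns the clean error, starts from a model with no clean error, and holds for every tie-breaking rule. For sufficiently large finite classes under the margin loss, we obtain the analogous rate up to constant factors. Finally, we revisit the Gaussian example that was used to explain why AST corrects label errors. Over order $1/\epsilon$ rounds at radius $\epsilon$, a vanishing perturbation of the density can drive AST from the Bayes classifier to nearly random guessing if $\epsilon^{-1}\ll n\ll\epsilon^{-3}$. This cannot happen if $n/\log n\gg\epsilon^{-3}$.

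## 1 Introduction

In Gradual Domain Adaptation (GDA), a learner receives a model for a source domain and unlabeled samples from a sequence of domains that ends at the target. The standard method, gradual self-training [1], repeatedly labels the next sample with the current model and refits. Since no true label is ever seen again, the main theoretical question is how quickly errors accumulate. Kumar et al. [1] give a bound that is exponential in the number $T$ of domains. With no shift and infinite data, they improve it to $(T+1)\alpha$, where $\alpha$ is the source loss. Later work [2, 3] obtains bounds whose sampling term is $T/\sqrt n$.

Shi and Liu [4] replace the refitting step with adversarial training. They observe that the resulting method, gradual adversarial self-training (AST), improves both robustness and clean accuracy. Two of their theorems concern us. The first is an error bound with sampling term $T/\sqrt n$ that does not require the new model to fit the pseudo-labels exactly. In exchange, it contains the best achievable training loss of every round. The second shows that, on a one-dimensional Gaussian mixture with infinite data, one round moves a misplaced threshold by up to $\epsilon$ toward the optimum.

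These results suggest that AST can be run for about $\sqrt n$ rounds, at least if the source model is good and the domains do not move. We show that the worst-case horizon is about $n^{1/3}$. The cause is the same feature that produces the correction effect: a point within $\epsilon$ of the new boundary is lost whatever its label, so changing that label is free. With infinite data, free moves only lead toward lower density. With finite data, we construct densities on which they lead steadily toward higher density.

Our contributions are as follows. All of them concern exact empirical minimization, as does the theory in [4].

- We bound the expected target error of multiclass AST by $3(T\alpha+T^2\Delta+T^3\omega)$. Here $\Delta$ bounds the change in risks between consecutive domains, and $\omega$ is a complexity term, of order $d\log(en/d)/n$ for halfspaces. No term depends on the trajectory of the algorithm.
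- We show that the terms $T\alpha$ and $T^3\omega$ are necessary even when all domains are identical. This holds up to a logarithmic factor for halfspaces in every dimension when $T\le n$, and up to a constant for a class of $D\ge T^2$ linear scoring functions. In both cases $T$ exceeds a constant, and $\alpha$ lies between a multiple of $d/n$ (respectively $\log D/n$) and a small constant.
- For vanishing perturbations of the Gaussian example of [4], we locate the sample size needed to stay near the Bayes classifier for order $1/\epsilon$ rounds. It is $\epsilon^{-3}$, up to a logarithmic factor.
- We show that adding the clean loss to the objective removes a factor $T$ from each term of our upper bound. When there is no shift, reusing one sample removes the factor $T^3$ entirely.

## 2 Preliminaries

### 2.1 Multiclass Classification Learning Framework

A domain $\langle P,h_P\rangle$ consists of a distribution on $\mathbb R^d$ and a labeling function. We write $\widehat P$ for the empirical distribution of $n$ i.i.d. points from $P$. A scoring function $f\in\mathcal F$ predicts $h_f(x)=\arg\max_yf_y(x)$ and has margin $\rho_f(x,y)=f_y(x)-\max_{y'\ne y}f_{y'}(x)$. For labels $\pm1$, we take $f$ real-valued, with $\rho_f(x,y)=yf(x)$, $h_f=\operatorname{sgn}f$ and $\operatorname{sgn}0=+1$.

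The loss $\ell(f,x,y)$ is either the adversarial margin loss or the adversarial 0-1 loss:
$$\sup_{\|\delta\|_q\le\epsilon}\Theta_\rho\big(\rho_f(x+\delta,y)\big)\qquad\text{or}\qquad\sup_{\|\delta\|_q\le\epsilon}\mathbb 1[\rho_f(x+\delta,y)\le0],$$
where $\Theta_\rho(z)=\min\{1,\max\{0,1-z/\rho\}\}$. Define
$$\widetilde R_P(f,h)=\mathbb E_{x\sim P}\,\ell(f,x,h(x)),\qquad R_P(h',h)=P(h'\ne h).$$
We omit the second argument when it is $h_P$. Both losses lie in $[0,1]$ and equal $1$ when $y\ne h_f(x)$. Hence, for every distribution $P$ and all classifiers $h,h'$,
$$\max\{\widetilde R_P(f,h_f),\,R_P(h_f,h)\}\le\widetilde R_P(f,h)\le\widetilde R_P(f,h')+R_P(h',h).\tag{1}$$

By *halfspaces* we mean the class of all affine functions $\langle v,x\rangle+v_0$ with the adversarial 0-1 loss. This loss equals $\mathbb 1[y(\langle v,x\rangle+v_0)\le\epsilon\|v\|_*]$, where $\|\cdot\|_*$ is dual to $\|\cdot\|_q$.

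### 2.2 Gradual Domain Adaptation

The domains are $P_0,\dots,P_T$. The learner starts from a fixed $f_0\in\mathcal F$ with $\widetilde R_{P_0}(f_0)\le\alpha$ and receives independent unlabeled samples of size $n$ from $P_1,\dots,P_T$. We measure the shift by
$$\Delta=\max_t\sup_{f\in\mathcal F}\max\Big\{\big|R_{P_t}(h_f)-R_{P_{t-1}}(h_f)\big|,\ \big|\widetilde R_{P_t}(f,h_f)-\widetilde R_{P_{t-1}}(f,h_f)\big|\Big\}.$$
This differs from the margin disparity discrepancy (MDD) used in [4]. Our lower bounds use identical domains, so they do not depend on how shift is measured.

### 2.3 Adversarial Self-Training

Writing $h_t=h_{f_t}$, gradual AST chooses
$$f_t\in\arg\min_{f\in\mathcal F}\widetilde R_{\widehat P_t}(f,h_{t-1}),\qquad t=1,\dots,T.$$
We assume that minimizers exist, as they do in all our examples, and make the usual measurability assumptions. A tie-breaking rule may be randomized and may use anything except future samples.

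For the margin loss, [4, Corollary 4.6] bounds the target adversarial risk, with probability $0.9$, by
$$\alpha+\sum_{t=1}^T(\gamma_t+\lambda_t+\mathrm{MDD}_t)+\frac{2T}{\rho}\mathfrak R+6T\sqrt{\frac{\log(40T)}{2n}}.\tag{2}$$
Here $\mathfrak R$ is the Rademacher complexity of the adversarial margin class, and $\lambda_t$ is the smallest sum of clean margin losses of one model on domains $t-1$ and $t$. The remaining term, $\gamma_t=\min_f\widetilde R_{P_t}(f,h_{t-1})$, depends on the previous iterate.

## 3 Theoretical Analysis

Section 3.1 gives an upper bound without the terms $\gamma_t$, and Section 3.2 gives the lower bounds. Section 3.3 treats the Gaussian example. Section 3.4 identifies variants of the algorithm that avoid cubic growth.

### 3.1 Generalization Error Bounds for Gradual AST

**Definition 3.1 (Relative Complexity).** Let $\omega$ be the smallest number such that, for all distributions $P$ and classifiers $h$,
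$$\mathbb E\sup_{f\in\mathcal F}\Big(\sqrt{\widetilde R_P(f,h)}-\sqrt{\widetilde R_{\widehat P}(f,h)}\Big)_+^2\le\omega,$$
and such that the same holds with $R(h_f,h)$ in place of $\widetilde R(f,h)$.

Standard inequalities give $\omega\le2(1+\log|\mathcal F|)/n$ for finite classes, and $\omega=O(d\log(en/d)/n)$ for halfspaces when $n\ge d$. Appendix A.1 proves these estimates and the following theorem.

**Theorem 3.2 (Upper Bound).** *For either loss and any tie-breaking rule, gradual AST satisfies*
$$\mathbb E\,R_{P_T}(h_T)\le\mathbb E\,\widetilde R_{P_T}(f_T)\le3\big(T\alpha+T^2\Delta+T^3\omega\big).$$

The square root of the training loss can grow by $\sqrt\omega$ per round, so the loss itself can reach $t^2\omega$. Each round can then change labels on a set of that mass. Summing over rounds gives the cubic term. We next show that these worst cases can occur together.

### 3.2 Cubic Accumulation Occurs without Domain Shift

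**Theorem 3.3 (Lower Bound for Halfspaces).** *There are universal constants $c,C>0$ with the following property. Let $d\ge1$, $q\in[1,\infty]$, $\epsilon>0$, $C\le T\le n$ and $Cd/n\le\alpha\le1/C$. There are a domain $P$ on $\mathbb R^d$ and an affine $f_0$ with $R_P(h_0)=0$ and $\widetilde R_P(f_0)\le\alpha$ such that, for $P_0=\dots=P_T=P$ and every tie-breaking rule, gradual AST over halfspaces satisfies*
$$R_P(h_T)\ge c\min\Big\{1,\ T\alpha+\frac{T^3d}{n}\Big\}$$
*with probability at least $0.9$.*

The proof is in Appendices A.2 and A.3.

*Remark 3.4.* The mechanism is already present on the line. Among thresholds within $\epsilon$ of the current one, AST selects one whose $\epsilon$-window contains the fewest points. If the expected count is $A^2$, fluctuations of size $A$ let it move to a window of expected count $(A+1)^2$ with constant probability. We shape the square root of the density as a sawtooth. Climbing $m$ gentle steps has probability $e^{-O(m)}$, whereas moving back up a cliff of comparable height has probability $e^{-\Omega(m^2)}$. The threshold therefore advances at constant speed, even when each tooth is higher than the last.

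Theorem 3.3 also holds for the margin loss over all affine functions. That loss dominates the 0-1 loss, and rescaling a function makes the two equal on a finite sample. Every margin-loss minimizer is therefore a 0-1 minimizer. The next theorem instead has bounded features, normalized scoring functions and a fixed margin, and it leaves no logarithmic gap. Its proof is in Appendix A.4.

**Theorem 3.5 (Sharp Rate for Finite Classes).** *There are universal constants $c,C>0$ with the following property. Let $T\ge C$, $D\ge T^2$ and $C(\log D)/n\le\alpha\le1/C$. Let $\mathcal F$ consist of the $D$ coordinate functions on $\mathbb R^D$. Use the margin loss with any $q\in[1,\infty]$, $\epsilon\ge0$ and $\rho>0$ such that $\epsilon+\rho\le1$. There are a domain $P$ on $\{-1,0,1\}^D$ and $f_0\in\mathcal F$ with $R_P(h_0)=0$ and $\widetilde R_P(f_0)\le\alpha$ such that, for $P_0=\dots=P_T=P$ and every tie-breaking rule,*
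$$R_P(h_T)\ge c\min\Big\{1,\ T\alpha+\frac{T^3\log D}{n}\Big\}$$
*with probability at least $0.9$. By Theorem 3.2, this is the order of the worst-case expected error without shift.*

**Comparison with Previous Work.** In Theorem 3.5, fix $\rho$ and take $T=\lceil(n/\log n)^{1/3}\rceil$, $D=T^2$ and $\alpha=C(\log D)/n$. Then $\mathrm{MDD}_t=0$, $\lambda_t\le2\alpha$ and $\mathfrak R=O(\sqrt{\log D/n})$. All terms of (2) other than $\sum_t\gamma_t$ add up to $O((\log n/n)^{1/6})$, yet the clean error is bounded below by a constant. Thus $\sum_t\gamma_t$ cannot be dropped from (2), or replaced by a multiple of the summed optimal adversarial risks under the true labels.

The case $\epsilon=0$ is ordinary margin-loss self-training with hard pseudo-labels. As [4] points out, the linear bound of [2] assumes that the pseudo-labels are fitted without loss. Our example shows that no general bound $O(\alpha+T\sqrt{\log|\mathcal F|/n})$ holds without that assumption.

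The exponential lower bound of [1] uses moving domains. For identical domains, [1, Section 3.5] proves the population bound $(T+1)\alpha$ for regularized linear models and gives an example in which the loss roughly doubles. For our classes, Theorems 3.3 and 3.5 attain the full order $T\alpha$ and determine the additional cost of finite samples.

### 3.3 An Example of a Conditional Gaussian Distribution

**Example 3.6.** As in [4, Example 4.10], let $y$ be uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,\sigma^2)$, with fixed $\mu>\sigma$. Denote the density of $x$ by $\varphi$. Let $\epsilon\to0$ and $n=n(\epsilon)$. A *vanishing perturbation* is a family of distributions with the same law of $y$ given $x$, whose marginal densities satisfy $\sup_x|p_\epsilon(x)/\varphi(x)-1|\to0$. We run AST with the 0-1 loss over thresholds $x\mapsto x-b$, starting from the Bayes threshold $b_0=0$. Every round samples from the same $p_\epsilon$.

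**Theorem 3.7.** *In Example 3.6, the following hold for every tie-breaking rule.*

*(a) Suppose $n\epsilon\to\infty$ and $n\epsilon^3\to0$. For each $\eta>0$, there are a constant $H$ and a vanishing perturbation, neither depending on the rule, such that for any $T\ge H/\epsilon$ the clean error of $h_T$ is at least $1/2-\eta$ with probability tending to one.*

*(b) Suppose $n\epsilon^3/\log n\to\infty$. For every constant $H$ and every vanishing perturbation, $\max_{t\le H/\epsilon}|b_t|\to0$ in probability.*

The proof is in Appendix A.5.

*Remark 3.8.* Steps of size $\epsilon$, as in [4, Theorem 4.11], need order $1/\epsilon$ rounds to correct a constant offset. Over that horizon, $T/\sqrt n$ vanishes once $n\gg\epsilon^{-2}$. Theorem 3.7 shows that stability under vanishing perturbations requires a further factor $1/\epsilon$ in the sample size.

### 3.4 Avoiding Cubic Accumulation

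**Proposition 3.9.** *The following hold for either loss and any tie-breaking rule.*

*(i) Standard self-training, which minimizes $R_{\widehat P_t}(h_f,h_{t-1})$, satisfies $\mathbb E R_{P_T}(h_T)\le R_{P_0}(h_0)+T\Delta+T\omega$.*

*(ii) If all domains equal $P$ and AST reuses one sample in every round, then $\mathbb E\widetilde R_P(f_T)\le2(T+1)\alpha+2\omega$.*

*(iii) If $f_t$ minimizes $\widetilde R_{\widehat P_t}(f,h_{t-1})+R_{\widehat P_t}(h_f,h_{t-1})$, then $\mathbb E\widetilde R_{P_T}(f_T)\le4(\alpha+T\Delta)+6T^2\omega$.*

The proof is in Appendix A.6.

*Remark 3.10.* Consider the instance of Theorem 3.3 with $\alpha=Cd/n$ and $T\asymp(n/d)^{1/3}$. AST has constant clean error, while all three bounds above vanish as $n/d\to\infty$. In particular, AST would do better there by discarding all but one of its samples. The extra term in (iii) also penalizes beneficial label changes, so we do not claim that it preserves the correction effect.

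## 4 Related Work

**Self-Training.** Oymak and Gulcu [5] analyze iterated self-training on Gaussian mixtures and find that fresh samples outperform a reused sample in their setting. Remark 3.10 gives the opposite worst-case ordering for AST. In regression on recursively generated labels, error can grow linearly in the number of rounds [6]. Recent work studies denoising and signal forgetting in linear regression [7], and classification when true labels keep arriving [8]. To our knowledge, a cubic rate has not been established before.

**Gradual Domain Adaptation.** The closest works are [1–4], discussed in Section 3.2. Our upper bound combines the comparison of the student with its teacher, as in the no-shift analysis of [1], with classical relative deviation bounds [9]. Saberi et al. [10] control error propagation for a different, distributionally robust algorithm under a known constraint on the distributions. Heidarizadeh et al. [11] analyze confidence-based selection of pseudo-labels.

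**Adversarial Training and Noisy Optimization.** Mixing clean and adversarial losses is due to Goodfellow et al. [12]. Turning fluctuations into directed motion with an asymmetric periodic landscape is the idea behind Brownian ratchets [13]. It is also known that comparisons corrupted by Gaussian noise satisfy detailed balance only approximately [14]. Our sawtooth applies these ideas to the sampling noise of AST, and its analysis uses an exponential drift argument in the style of Hajek [15].

## 5 Conclusion

Without domain shift, and in the parameter ranges of Theorems 3.3 and 3.5, the worst-case error of gradual AST grows linearly in $T$ through the source loss and cubically through sampling. These are lower bounds for the algorithm, on distributions that depend on $n$. They do not cover gradient training or confidence filtering, and so do not contradict the experiments of [4]. The constants in the sawtooth construction are very large. We leave open the logarithmic gap for halfspaces, and we do not claim that the shift term or Proposition 3.9 is tight.

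# Appendix

## A Theory

### A.1 Proof of Theorem 3.2

**Estimates of $\omega$.** If $r>\hat r\ge0$, then $\sqrt r-\sqrt{\hat r}\le(r-\hat r)/\sqrt r$. Let $Z^2$ be either supremum in Definition 3.1. For a finite class, the multiplicative Chernoff bound gives $\Pr(Z^2>z)\le|\mathcal F|e^{-nz/2}$.

For a family of sets with growth function $\Pi$, the relative deviation inequality [9] states that
$$\Pr\Big(\sup_E\frac{P(E)-\widehat P(E)}{\sqrt{P(E)}}>\sqrt z\Big)\le4\Pi(2n)e^{-nz/4}.$$
For halfspaces and fixed $h$, the adversarial loss sets are preimages of homogeneous halfspaces under $x\mapsto(h(x)x,h(x),1)$. They have VC dimension at most $d+2$, as do the clean loss sets. Sauer's lemma and integration of the tails give the stated estimates.

**Proof of Theorem 3.2.** Put $U_0=\widetilde R_{P_0}(f_0,h_0)\le\alpha$ and, for $t\ge1$,
$$U_t=\widetilde R_{P_t}(f_t,h_{t-1}),\qquad\widehat U_t=\widetilde R_{\widehat P_t}(f_t,h_{t-1}),\qquad\widehat B_t=\widetilde R_{\widehat P_t}(f_{t-1},h_{t-1}).$$
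Minimality gives $\widehat U_t\le\widehat B_t$. The $t$-th sample is independent of $f_{t-1}$, so $Z_t=(\sqrt{U_t}-\sqrt{\widehat U_t})_+$ satisfies $\mathbb EZ_t^2\le\omega$, and
$$\sqrt{U_t}\le\sqrt{\widehat B_t}+Z_t.\tag{3}$$
By independence, the definition of $\Delta$ and (1), $\mathbb E\widehat B_t\le\mathbb EU_{t-1}+\Delta$. Minkowski's inequality now gives $\sqrt{\mathbb EU_t}\le\sqrt{\mathbb EU_{t-1}+\Delta}+\sqrt\omega$. Since $\sqrt{(\sqrt a+b)^2+\Delta}\le\sqrt{a+\Delta}+b$ for $a,b\ge0$, induction yields
$$\sqrt{\mathbb EU_t}\le\sqrt{\alpha+t\Delta}+t\sqrt\omega.\tag{4}$$
By (1), $R_{P_t}(h_t)\le\widetilde R_{P_t}(f_t)\le U_t+R_{P_{t-1}}(h_{t-1})+\Delta$. Therefore
$$\mathbb E\widetilde R_{P_T}(f_T)\le\alpha+T\Delta+2\sum_{t=1}^T(\alpha+t\Delta+t^2\omega)\le3(T\alpha+T^2\Delta+T^3\omega).\qquad\square$$

### A.2 A Sawtooth Lemma for Thresholds

In this subsection $\epsilon=2$. If the teacher has threshold $w$, a student with threshold $b$ incurs 0-1 loss exactly on
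$$J(w,b)=[\min\{w,b-2\},\ \max\{w,b+2\}],$$
except possibly at the point $w$, which has probability zero. Write $N(I)$ for the number of current sample points in $I$. One round of AST minimizes $\operatorname{cost}(b)=N(J(w,b))$.

We fix universal constants in the following order. With $\Phi$ the standard normal distribution function, put $c_0=\Phi(-100)/2$ and $\beta=4/c_0$. Choose an integer $m\ge1$ so large that
$$8Ge^{-m^2/3}\le1,\qquad\text{where }M=11(m+2),\quad G=\beta^M.$$
This is possible because $\log G$ is linear in $m$. Put $\theta=c_0/(18G^2)$ and $\kappa=\theta c_0/4$. Finally, let $K_0\ge40(m+2)$ be sufficiently large in terms of these constants.

Call $[kM-4,kM+7]$, for integers $k\ge1$, a *cliff*. Let $\psi$ be the continuous function on $[0,\infty)$ that vanishes on $[0,7]$, has slope $-(m+1)$ on cliffs, and has slope $1$ elsewhere. Each rise and each fall has height $11(m+1)$, so $0\le\psi\le M\le K_0$.

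**Lemma A.1.** *Let $L\ge1$ be an integer, and let $u:[-L-4,L+4]\to[K_0,\infty)$ be even and 1-Lipschitz. Put $a(x)=u(x)+\psi(|x|)$. Suppose each round draws $n$ fresh i.i.d. points from a density that equals $a^2/n$ on $[-L-4,L+4]$. The density may have total mass below one, with the remaining draws discarded. Let $b_0=0$, and let $b_t$ minimize $N(J(b_{t-1},b))$ under any tie-breaking rule. Then, for a universal constant $C_0$ and all $T\ge C_0L$,*
$$\Pr(|b_T|\le L/2)\le C_0e^{-L/C_0}.$$

*Proof.* Condition on the past, and write $w$ and $b'$ for the old and new thresholds. By symmetry assume $w\ge0$.

**(I) Moving forward.** For $w\in[0,L]$, we show that
$$\Pr(b'>w+1)\ge\begin{cases}c_0&\text{always},\\1-e^{-m^2/3}&\text{if }[w-4,w+4]\text{ lies in a cliff}.\end{cases}\tag{5}$$
For $r\in[1,4]$,
$$\operatorname{cost}(w+2)-\operatorname{cost}(w+2-r)=N\big((w+4-r,w+4]\big)-N\big([w-r,w)\big).\tag{6}$$
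Also, $\operatorname{cost}(b)\ge\operatorname{cost}(w-2)$ for $b<w-2$. Hence $b'>w+1$ whenever (6) is negative for all $r\in[1,4]$.

Give a sample point $x\in[w-4,w)$ the time $w-x$ and the sign $-1$. Give a point $x\in(w,w+4]$ the time $w+4-x$ and the sign $+1$. Order these points by time, and let $X_k$ be the sum of the first $k$ signs. Let $k_1$ count the times at most $1$, and let $k_2$ count all of them. Almost surely, every value of (6) is some $X_k$ with $k_1\le k\le k_2$. It suffices to make all these sums negative.

Put $A=a(w)\ge K_0$. Since $a$ is $(m+2)$-Lipschitz, $0.9A\le a\le1.1A$ on $[w-4,w+4]$. The binomial counts therefore satisfy $1.62A^2\le\mathbb Ek_1\le\mathbb Ek_2\le9.68A^2$. By Chebyshev's inequality, with probability $1-O(A^{-2})$,
$$A^2\le k_1\le k_2\le10A^2.$$
Condition on times for which this holds. The signs are then independent, and the sign at time $y$ has mean
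$$\xi=\frac{a_+^2-a_-^2}{a_+^2+a_-^2}=(a_+-a_-)\,\frac{a_++a_-}{a_+^2+a_-^2},\qquad a_-=a(w-y),\quad a_+=a(w-y+4).$$
We have $|\xi|\le1/5$, and the last fraction lies in $[1/(1.1A),1/(0.9A)]$. Write $\bar X_k=X_k-\mathbb EX_k$.

In general $a'\le2$ almost everywhere on $[-4,L+4]$. Thus $\xi\le9/A$ and $\mathbb EX_k\le90A$. Since $\operatorname{Var}X_{k_1}\ge0.96A^2$, the Berry–Esseen theorem gives
$$\Pr(\bar X_{k_1}\le-95A)\ge\Phi(-100)-O(1/A).$$
Independently, by Kolmogorov's inequality, $\max_{k_1\le k\le k_2}|\bar X_k-\bar X_{k_1}|<5A$ with probability at least $1-10/25=0.6$. On both events all the required sums are negative. For large $K_0$, this proves the first case of (5).

On a cliff $a'\le-m$. Thus $\xi\le-3m/A$, and $\mathbb EX_k\le-3mA$ for $k\ge k_1$. The maximal form of Hoeffding's inequality gives
$$\Pr\Big(\max_{k\le k_2}\bar X_k\ge3mA\Big)\le\exp\Big(-\frac{9m^2A^2}{2k_2}\Big)\le e^{-9m^2/20}.$$
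For large $K_0$, $e^{-9m^2/20}+O(A^{-2})\le e^{-m^2/3}$. This proves the second case.

**(II) Long backward moves.** Now allow any $w\ge0$, and put $s=\min\{\lfloor w\rfloor,L\}$ and $s'=\min\{\lfloor|b'|\rfloor,L\}$. Suppose $s'=s-r$ with $4\le r\le s$. Then $b'<s-r+1\le w-3$. The inequality $\operatorname{cost}(b')\le\operatorname{cost}(w-2)$ forces $N([b'-2,w-4))=0$. In particular, the sample misses $[s-r-1,s-4)\subseteq[-1,L]$. Hence
$$\Pr(s'=s-r)\le e^{-(r-3)K_0^2},\qquad\sum_{r\ge4}e^r\Pr(s'=s-r)\le\kappa,\tag{7}$$
where the second inequality holds for large $K_0$.

**(III) A potential function.** Define $g_j=\beta^{\,j\bmod M}$, $V(s)=\sum_{j=0}^{s-1}g_j$ and $W(s)=e^{-\theta V(s)}$. Note that $1\le g_j\le G$ and $3\theta G\le1$.

For $s<L$, set $Y=g_s$ if $b'>w+1$, and $Y=V((s-3)_+)-V(s)$ otherwise. Then $|Y|\le3G$, and $V(s')-V(s)\ge Y$ unless $s'\le s-4$. By (5), $\mathbb EY\ge c_0$ in each of the following cases.

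- If $s=0$, then $Y\ge0$, and $Y=1$ with probability at least $c_0$.
- If $s\in\{1,2\}$ or $s\bmod M\ge3$, the at most three preceding weights are each at most $g_s/\beta$. So $\mathbb EY\ge g_s(c_0-3/\beta)=g_s/\beta\ge1$.
- Otherwise $w\in[kM,kM+3)$ for some $k\ge1$, and $[w-4,w+4]$ lies in a cliff. So $\mathbb EY\ge1-4Ge^{-m^2/3}\ge1/2$.

Using (7) and $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain for $s<L$
$$\frac{\mathbb EW(s')}{W(s)}\le\mathbb Ee^{-\theta Y}+\kappa\le1-\theta c_0+9\theta^2G^2+\kappa=1-\kappa.$$
For $s=L$, (7) gives $\mathbb EW(s')\le(e^3+\kappa)W(L)\le22W(L)$.

Let $s_T=\min\{\lfloor|b_T|\rfloor,L\}$. Iterating these two bounds gives
$$\mathbb EW(s_T)\le(1-\kappa)^T+22W(L)/\kappa.$$
If $T\ge L/\kappa$, the first term is at most $e^{-L}\le W(L)$. If $|b_T|\le L/2$, then $W(s_T)\ge e^{\theta L/2}W(L)$. Markov's inequality bounds the probability of this event by $(1+22/\kappa)e^{-\theta L/2}$. $\square$

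### A.3 Proof of Theorem 3.3

By rescaling, assume $\epsilon=2$.

**(I) The domain.** Let $c_1=\min\{1/C_0,1/200\}$, and put
$$K=\sqrt{\frac{n\alpha}{16d}},\qquad L=\Big\lfloor c_1\min\{T,\ 1/\alpha,\ (n/d)^{1/3}\}\Big\rfloor.$$
The assumptions imply $n/d\ge C^2$. For large $C$ we therefore have $K\ge K_0$, $L\ge4$ and $C_0e^{-L/C_0}\le0.04$.

Let $z_1=0$, and let $z_2,\dots,z_d$ be the standard basis of $\mathbb R^{d-1}$. On each line $\{(x,\Lambda z_j):x\in\mathbb R\}$, place the density $a(x)^2/n$ on $|x|\le L+4$, where $a(x)=K+|x|+\psi(|x|)$. The spacing $\Lambda$ is chosen below. The total mass of these $d$ segments is at most
$$\frac{4dL(2K+2L)^2}{n}\le2L\alpha+\frac{32dL^3}{n}\le\frac15.$$
Split the remaining mass equally between two *anchors* $(\pm(L+20),0)$. Let $f_0$ be the first coordinate, and let $h_P=h_0$. The clean error of $f_0$ is zero, and its adversarial error is at most $4d(K+2)^2/n\le\alpha$.

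**(II) Reduction to thresholds.** For $\eta\in(0,1]$, call a round *good* if both of the following hold:

- each anchor receives more sample points than all the segments together;
- no two sample points on one segment have distance in $[4,4+2\eta]$.

By Hoeffding's inequality, the first condition fails with probability at most $2e^{-n/50}$. The probability that the second fails tends to zero with $\eta$ and does not depend on $\Lambda$. Since $C\le T\le n$, we can fix $\eta$ so that all rounds are good with probability at least $0.98$. Set $\Lambda=4d(L+10)/\eta$.

An affine function with first weight $v_1>0$ acts as a threshold on each line. We claim the following for a good round. If the teacher has $v_1>0$ and labels the anchors correctly, then so does every minimizer. Moreover, the minimizer's threshold on each segment minimizes the one-dimensional cost of Appendix A.2.

Let $\nu_j$ be the minimum one-dimensional cost on segment $j$, and consider the points on which an optimal threshold has zero loss. If both pseudo-labels occur among them, the largest negative point and the smallest positive point are more than $4$ apart, and hence more than $4+2\eta$ apart. Let $b_j^*$ be their midpoint. Otherwise, take $b_j^*=\pm(L+10)$ with the appropriate sign. In both cases, $b_j^*$ has zero loss on these points even at radius $2+\eta$.

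The affine function with $v_1=1$ and thresholds $b_1^*,\dots,b_d^*$ has remaining weights $(b_1^*-b_j^*)/\Lambda$. So $2\|v\|_*\le2\|v\|_1\le2+\eta$. It has zero loss on the anchors and loses at most $\sum_j\nu_j$ sample points, which is fewer than either anchor receives.

Every minimizer therefore has zero loss on both anchors, which forces $v_1>0$. After normalizing to $v_1=1$, it has $\|v\|_*\ge1$. Its loss on segment $j$ is thus at least the one-dimensional cost of its threshold there, which is at least $\nu_j$. Since its total loss is at most $\sum_j\nu_j$, equality holds on every segment. This proves the claim.

**(III) The error.** On each segment, follow the thresholds of AST until the first round that is not good. From that round on, use arbitrary one-dimensional minimizers. Lemma A.1 applies to each of these $d$ processes, so each ends in $[-L/2,L/2]$ with probability at most $0.04$. By Markov's inequality, at least $d/2$ of them end outside this interval with probability at least $0.92$.

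With probability at least $0.9$, this happens and all rounds are good. Then $h_T$ mislabels $[0,L/2]$ or its mirror image on at least $d/2$ segments, so
$$R_P(h_T)\ge\frac d{2n}\int_0^{L/2}(K+x)^2\,dx\ge\frac{L\alpha}{64}+\frac{dL^3}{48n}.$$
If the minimum defining $L$ equals $T$, this is at least $c(T\alpha+T^3d/n)$. Otherwise it is at least a universal constant. $\square$

### A.4 Proof of Theorem 3.5

**(I) The domain.** In this proof, put
$$m=\lfloor\tfrac12\log_2D\rfloor,\qquad K=\sqrt{\frac{n\alpha}{4m}},\qquad L=\Big\lfloor\tfrac1{200}\min\{T,\ 1/\alpha,\ (n/m)^{1/3}\}\Big\rfloor,\qquad a_i=K+\frac i{48}.$$
For large $C$, we have $K\ge1$ and $L\ge4$. For $0\le i\le L$, the set $A_i$ consists of $2m$ atoms $(i,k,\pm)$, $1\le k\le m$, each of mass $a_i^2/n$. Their total mass is at most
$$2m(L+1)(K+L)^2/n\le2L\alpha+8mL^3/n\le1.$$
One further atom carries the remaining mass. For $u\in\{\pm\}^m$, let $A_i(u)=\{(i,k,u_k):1\le k\le m\}$.

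We map the atoms into $\{-1,0,1\}^D$ by specifying their coordinates. For $1\le i\le L$ and $u\in\{\pm\}^m$, coordinate $(i,u)$ takes the value
$$+1\ \text{ on }A_0\cup\dots\cup A_{i-2},\qquad0\ \text{ on }A_{i-1}\cup A_i(u),\qquad-1\ \text{ elsewhere}.$$
We call $i$ its *level*. This uses $L2^m\le T\sqrt D\le D$ coordinates, and we fill the rest with duplicates. Since $\epsilon+\rho\le1$, a coordinate function has loss $0$ when its value equals the label, and loss $1$ otherwise.

Let $f_0$ be any coordinate of level $1$, and let $h_P=h_0$. Its adversarial loss is $m(2a_0^2+a_1^2)/n\le4mK^2/n=\alpha$.

**(II) One round.** Let the teacher be $(i,u)$. Its pseudo-label is $+1$ exactly on $A_0\cup\dots\cup A_{i-1}\cup A_i(u)$. Consequently:

- the teacher itself loses exactly $A_{i-1}\cup A_i(u)$;
- a student of level $j\le i$ loses at least $A_{j-1}\cup\dots\cup A_{i-1}\cup A_i(u)$;
- the student $(i+1,v)$ loses exactly $A_i\cup A_{i+1}(v)$.

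The level can therefore decrease only if $N(A_{i-2})=0$, which has probability at most $e^{-2m}$. For $i<L$, the level must increase if $Z<0$, where
$$Z=N(A_i)+\sum_{k=1}^m\min\{N(i+1,k,+),N(i+1,k,-)\}-N(A_{i-1})-N(A_i(u)).$$

Write $a=a_{i+1}$ and $X=N(i+1,1,+)-N(i+1,1,-)$. The variable $X$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. It satisfies $\mathbb EX^2=2a^2$ and $\mathbb EX^4\le2a^2+12a^4\le14a^4$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{3a}4.$$
Each minimum in $Z$ has mean $a^2-\frac12\mathbb E|X|$. Thus
$$\mathbb EZ=m\Big[2(a_i^2-a_{i-1}^2)+(a_{i+1}^2-a_i^2)-\tfrac12\mathbb E|X|\Big]\le m\Big[\frac a8-\frac{3a}8\Big]=-\frac{ma}4.$$

Deleting one sample point changes $Z$ by at most one, and only if the point lies in $A_{i-1}\cup A_i\cup A_{i+1}$. The Efron–Stein inequality gives $\operatorname{Var}Z\le6ma^2$. By Cantelli's inequality,
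$$\Pr(Z<0)\ge\frac m{m+96}\ge\frac1{97}.$$

**(III) The error.** Since $m\ge\log T-1$, the probability that the level ever decreases is at most $Te^{-2m}\le e^2/T$. Until level $L$ is reached, each round increases the level with conditional probability at least $1/97$. As $L\le T/200$, a binomial tail bound shows that the final level is $L$ with probability at least $0.9$ for large $C$. In that case $h_T$ mislabels all of $A_2\cup\dots\cup A_{L-1}$, whose mass is
$$\frac{2m}n\sum_{i=2}^{L-1}\Big(K+\frac i{48}\Big)^2\ge c'\Big(L\alpha+\frac{mL^3}n\Big)$$
for a universal $c'>0$. Substituting $L$ as in Appendix A.3 completes the proof. $\square$

### A.5 Proof of Theorem 3.7

**(a)** The Gaussian risk of threshold $b$ tends to $1/2$ as $|b|\to\infty$. Choose $r$ so that it is at least $1/2-\eta/2$ for $|b|\ge r/2$. In the coordinate $z=2x/\epsilon$, the attack radius is $2$. Put
$$L=\lceil2r/\epsilon\rceil,\qquad u(z)=\sqrt{\tfrac{n\epsilon}2\,\varphi(\epsilon z/2)}.$$
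The function $\sqrt\varphi$ is even, smooth and positive. Uniformly on $|z|\le L+4$, we therefore have $u=\Omega(\sqrt{n\epsilon})\to\infty$ and $|u'|=O(\sqrt{n\epsilon^3})\to0$. So $u$ satisfies the assumptions of Lemma A.1 for small $\epsilon$.

On this interval, replace the density $u^2/n$ by $(u+\psi(|z|))^2/n$. Since $\psi$ is bounded, this multiplies the density by $1+o(1)$ uniformly. The mass outside the interval is bounded away from zero, so multiplying the density there by a constant $1-o(1)$ restores total mass one. The result is a vanishing perturbation.

Take $H=3C_0r$, so that $T\ge H/\epsilon$ implies $T\ge C_0L$ for small $\epsilon$. By Lemma A.1, in the original coordinate, $|b_T|>\epsilon L/4\ge r/2$ with probability tending to one. The perturbation changes all risks by $o(1)$ uniformly, which proves (a).

**(b)** We use the notation of Appendix A.1. Here $U_t$ is the mass of $[\min\{b_{t-1},b_t-\epsilon\},\max\{b_{t-1},b_t+\epsilon\}]$, and $U_0=(2+o(1))\epsilon\varphi(0)$.

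Let $B_t$ be the conditional mean of $\widehat B_t$ given the past. By (1), $B_t\le U_{t-1}$. The conditional variance is at most $B_t/n$, so $\mathbb E(\sqrt{\widehat B_t}-\sqrt{B_t})^2\le1/n$. Summing (3), with $\omega=O(\log n/n)$, gives
$$\mathbb E\max_{t\le H/\epsilon}\big(\sqrt{U_t}-\sqrt{U_0}\big)_+\le\frac H\epsilon\big(\sqrt\omega+n^{-1/2}\big)=o(\sqrt\epsilon).$$
Hence $\max_{0\le t\le H/\epsilon}U_t/U_0\to1$ in probability.

Since $\mu>\sigma$, we have $\varphi''(0)>0$. For each sufficiently small fixed $r>0$, there is thus $c_r>0$ with $\varphi(x)\ge(1+c_r)\varphi(0)$ on $r\le|x|\le4r$. Consider the first $t$ with $|b_t|\ge2r$. If $|b_t|\le3r$, then $U_t\ge(1+c_r-o(1))U_0$. If $|b_t|>3r$, the interval defining $U_t$ contains $[2r,3r]$ or its mirror image, so $U_t$ is bounded below by a positive constant. The probability that either occurs by time $H/\epsilon$ tends to zero. $\square$

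### A.6 Proof of Proposition 3.9

Write $Q_t=R_{P_t}(h_t,h_{t-1})$, and let $\widehat Q_t$ be its empirical version. For any sequence of models,
$$R_{P_t}(h_t)\le R_{P_{t-1}}(h_{t-1})+\Delta+Q_t.\tag{8}$$

**(i)** The teacher has zero empirical disagreement with itself, so $\widehat Q_t=0$. Definition 3.1 gives $\mathbb EQ_t\le\omega$. Summing (8) proves the claim.

**(ii)** On the common sample, minimality and (1) give
$$\widehat U_t\le\widehat B_t\le\widehat U_{t-1}\le\dots\le\widehat B_1\le\widetilde R_{\widehat P}(f_0).$$
Applying (1) repeatedly yields $\widetilde R_{\widehat P}(f_T)\le(T+1)\widetilde R_{\widehat P}(f_0)$. By Definition 3.1 with $h=h_P$,
$$\mathbb E\widetilde R_P(f_T)\le2\,\mathbb E\widetilde R_{\widehat P}(f_T)+2\omega\le2(T+1)\alpha+2\omega.$$

**(iii)** Minimality now gives $\widehat U_t+\widehat Q_t\le\widehat B_t$, so (4) still holds. With $\Gamma=\sqrt{\alpha+T\Delta}+T\sqrt\omega$, we have $\mathbb EQ_t\le\mathbb EU_t\le\Gamma^2$. Apply $r-\hat r\le2\sqrt r\,(\sqrt r-\sqrt{\hat r})_+$ and the Cauchy–Schwarz inequality to both $U_t$ and $Q_t$:
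$$\mathbb EU_t+\mathbb EQ_t\le\mathbb E\widehat B_t+4\Gamma\sqrt\omega\le\mathbb EU_{t-1}+\Delta+4\Gamma\sqrt\omega.$$
Summing over $t$ gives $\mathbb EU_T+\sum_t\mathbb EQ_t\le\alpha+T\Delta+4T\Gamma\sqrt\omega$. By (1) and (8), $\widetilde R_{P_T}(f_T)\le U_T+\alpha+T\Delta+\sum_{t<T}Q_t$. Therefore
$$\mathbb E\widetilde R_{P_T}(f_T)\le2(\alpha+T\Delta)+4T\sqrt{\omega(\alpha+T\Delta)}+4T^2\omega\le4(\alpha+T\Delta)+6T^2\omega.\qquad\square$$
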